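# A short proof of a multiplier rule on a metric space

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplier rule of McAsey and Mou concerns minimization problems with continuous data on a complete metric space and a closed, convex, finite codimensional constraint set in a Banach space. We derive it from one application of Ekeland's principle and one separation of convex sets. The proof does not need their assumption that the dual space is strictly convex.

*Keywords:* Multiplier rule; Sequential strict derivate; Minimal time function

## 1. Introduction

McAsey and Mou [8, Theorem 6] obtained a Lagrange multiplier rule for problems posed on a complete metric space. Their proof applies Ekeland's principle to a distance penalty. It differentiates the penalty by means of a chain rule and the strict convexity of the dual space, and takes a weak\* limit of the resulting approximate multipliers. A lemma from [6] on finite codimensional sets then shows that the limit is not zero. Later work also relies on subdifferentials of the distance function; see [9] for nonconvex constraint sets and [7] for a different codimension condition in reflexive spaces.

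In Section 2 we prove the rule of [8] (Theorem 3) with another penalty: the least time needed to reach the target by moving along finitely many derivates. Off the target, and where it is finite, this function decreases at unit rate along *one* of those derivates, since one can travel part of an optimal route. So the penalty never has to be differentiated. Ekeland's principle shows that a certain open convex set misses the origin, and separation gives a multiplier that is nonzero by construction. The subdifferential calculus, the chain rule, the weak\* limit and the lemma from [6] all drop out, as does the strict convexity hypothesis.

The individual ingredients are known. Passing from an open mapping property to a multiplier rule by separation is classical. Frankowska [5] used Ekeland's principle and variations to prove such properties for maps on complete metric spaces, and Proposition 2 is a statement of this kind; see also [1]. Treating finitely many variations at a time is familiar from proofs of the maximum principle, as in [2]. The properties of minimal time functions in Lemma 1 are of a standard type; compare [10, Section 3]. The contribution of this note is to use that function as the penalty in the setting of [8].

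## 2. The multiplier rule

Throughout, $(\mathcal W,d)$ is a complete metric space, $X$ and $Z$ are real Banach spaces, $\mathbb B$ is the open unit ball of $X$, and $\mathbb R^+=[0,\infty)$. The data are a continuous map $(J,S):\mathcal W\to\mathbb R\times Z$ and a set $Q\subset Z$.

**Problem.**

$$\text{Minimize } J(w) \text{ over all } w\in\mathcal W \text{ such that } S(w)\in Q. \tag{1}$$

The following two definitions are those used in [8].

**Definition 1.** Let $F:\mathcal W\to X$ and $x\in X$.

(a) Given $\delta\ge0$, write $x\in D^\delta F(w)$ if there are numbers $d^i\downarrow0$ and points $w^i\in\mathcal W$ with

$$d(w^i,w)\le d^i,\qquad \limsup_{i\to\infty}\left\|\frac{F(w^i)-F(w)}{d^i}-x\right\|\le\delta. \tag{2}$$

(b) Write $x\in D_sF(w_0)$, and call $x$ a *sequential strict derivate* of $F$ at $w_0$, if $x\in D^{\delta(w)}F(w)$ for all $w\in\mathcal W$, where $\delta:\mathcal W\to\mathbb R^+$ is some function with $\delta(w)\to0$ as $d(w,w_0)\to0$.

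The function $\delta$ may depend on $x$. As in [8, Example 1(b)], the limit includes the point $w=w_0$, so $\delta(w_0)=0$. The choice $w^i=w$ shows that $0\in D_sF(w_0)$.

**Definition 2.** A closed convex set $Q\subset Z$ is *finite codimensional* if, for some $z_0\in Q$, the closed linear span $Z_0$ of $Q-z_0$ has finite codimension in $Z$ and $Q-z_0$ has nonempty interior in $Z_0$.

We quote two textbook theorems.

*Ekeland's principle* [3,4]. If $f:\mathcal W\to[0,\infty]$ is lower semicontinuous and $f(w_0)<\infty$, then some $w\in\mathcal W$ satisfies

$$f(w)+\tfrac12d(w,w_0)\le f(w_0),\qquad f(u)\ge f(w)-\tfrac12d(u,w)\quad\text{for all }u\in\mathcal W. \tag{3}$$

*The separation theorem* [11, Theorem 3.4(a)]. If $U\subset X$ is nonempty, open and convex, and $0\notin U$, then some $p\in X^*$ is strictly negative on $U$.

We now introduce the penalty. For a finite set $A=\{x_1,\dots,x_n\}\subset X$, possibly empty, let $P_A$ be the convex hull of $A\cup\{0\}$. The *minimal time function* with directions $A$ and target $C\subset X$ is

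$$T(y)=\inf\Big\{t_1+\dots+t_n \;:\; t_j\ge0,\ \ y+\sum_{j=1}^n t_jx_j\in C\Big\}, \tag{4}$$

where $\inf\emptyset=\infty$. An example shows its advantage over the distance to $C$.

**Example 1.** Give $\mathbb R^2$ the maximum norm, and take $C=\{0\}$ and $A=\{(\pm1,0),(0,\pm1)\}$. At the point $(1,1)$, no direction in $A$ decreases the distance to $C$. By contrast, $T(y)=|y_1|+|y_2|$ decreases at unit rate along some direction in $A$ at every $y\ne0$.

**Lemma 1.** *Let $C\subset X$ be closed and convex, let $A\subset X$ be finite, and suppose that $2r\mathbb B\subset C-P_A$ for some $r>0$. Then:*

(a) *$T$ is lower semicontinuous on $X$.*

(b) *$T$ is finite and Lipschitz with constant $1/r$ on $r\mathbb B$.*

(c) *For each $y\in r\mathbb B\setminus C$ there is an $x\in A$ such that $T(y+hx)\le T(y)-h$ for all small $h>0$.*

**Proof.** (a) The admissible vectors $t$ in (4) form a closed subset of $[0,\infty)^n$, so the infimum is attained when it is finite. Hence $\{T\le s\}=C-sP_A$ for $s\ge0$. This set is closed because $C$ is closed and $P_A$ is compact.

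(b) The function $T$ is convex because $C$ is, and $0\le T\le1$ on $2r\mathbb B$. For distinct $y,y'\in r\mathbb B$, put $s=\|y'-y\|$ and $v=y'+\frac rs(y'-y)\in2r\mathbb B$. Then $y'=\frac{r}{r+s}\,y+\frac{s}{r+s}\,v$, so $T(y')\le T(y)+s/r$. The same holds with $y$ and $y'$ interchanged.

(c) Let $t$ attain the infimum in (4). Since $y\notin C$, some $t_j$ is positive. For $0<h\le t_j$, replacing $t_j$ by $t_j-h$ gives an admissible vector for $y+hx_j$. □

The next proposition says that if finitely many derivates can correct every small displacement from $C$, then so can the map itself.

**Proposition 2.** *Let $F:\mathcal W\to X$ be continuous with $F(w_0)=0$, and let $C\subset X$ be closed and convex with $0\in C$. Suppose that $0\in\operatorname{int}(C-P_A)$ for some finite $A\subset D_sF(w_0)$. Then for every $a\in X$ of sufficiently small norm there is a $w\in\mathcal W$ with $F(w)+a\in C$.*

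**Proof.** Choose $r>0$ with $2r\mathbb B\subset C-P_A$, and let $a\in r\mathbb B$. The function

$$f(u)=T\big(F(u)+a\big)$$

is lower semicontinuous by Lemma 1(a). Since $T(0)=0$, Lemma 1(b) gives $f(w_0)\le\|a\|/r$. Take $w$ as in (3), so that $d(w,w_0)\le2\|a\|/r$. Because $F$ is continuous and $A$ is finite, for all sufficiently small $\|a\|$ we have

$$y:=F(w)+a\in r\mathbb B\qquad\text{and}\qquad A\subset D^{r/3}F(w).$$

Suppose that $y\notin C$. Take $x\in A$ from Lemma 1(c), and then $d^i,w^i$ from (2) with $\delta=r/3$. For large $i$, the points $F(w^i)+a$ and $y+d^ix$ are less than $rd^i/2$ apart, and both lie in $r\mathbb B$. Parts (b) and (c) of Lemma 1 therefore give, for large $i$,

$$f(w^i)<T(y+d^ix)+\tfrac12d^i\le f(w)-\tfrac12d^i\le f(w)-\tfrac12d(w^i,w).$$

This contradicts (3). Hence $y\in C$. □

We come to the multiplier rule. It is [8, Theorem 6] without the hypothesis on $Z^*$.

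**Theorem 3** *(Multiplier rule). Let $Q\subset Z$ be closed, convex and finite codimensional, and let $w_0$ solve Problem* (1). *Then some $(\psi^0,\psi)\in\mathbb R^+\times Z^*$ satisfies*

$$\begin{cases}
|\psi^0|^2+\|\psi\|_{Z^*}^2>0, & (5.1)\\[2pt]
\psi^0z^0+\langle\psi,z\rangle\ge0\quad\text{for all }(z^0,z)\in D_s(J,S)(w_0), & (5.2)\\[2pt]
\langle\psi,\eta-S(w_0)\rangle\le0\quad\text{for all }\eta\in Q. & (5.3)
\end{cases}$$

**Proof.** Put $X=\mathbb R\times Z$ and

$$F=\big(J-J(w_0),\,S-S(w_0)\big),\qquad C=(-\infty,0]\times\big(Q-S(w_0)\big).$$

Let $D=D_sF(w_0)=D_s(J,S)(w_0)$. Both $C$ and $D$ contain $0$. It suffices to find a nonzero $p=(\psi^0,\psi)\in X^*$ with

$$\langle p,c-x\rangle\le0\qquad\text{for all }c\in C,\ x\in D. \tag{6}$$

Indeed, $c=0$ gives (5.2), while $x=0$ gives (5.3) and $\psi^0\ge0$.

If $\varepsilon>0$ and $F(w)+(\varepsilon,0)\in C$, then $S(w)\in Q$ and $J(w)\le J(w_0)-\varepsilon$. No such $w$ exists, so Proposition 2 yields

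$$0\notin\operatorname{int}(C-P_A)\qquad\text{for every finite }A\subset D. \tag{7}$$

Take $z_0$ and $Z_0$ from Definition 2. The set $Q-S(w_0)$ is the translate of $Q-z_0$ by $z_0-S(w_0)\in Z_0$. Thus $C$ lies in the closed subspace $X_0=\mathbb R\times Z_0$ and has nonempty interior there. Let $\pi$ be the quotient map from $X$ onto the finite dimensional space $X/X_0$. If $\pi(D)$ does not span this space, choose a nonzero linear functional $\ell$ on $X/X_0$ that vanishes on $\pi(D)$. Then $p=\ell\circ\pi$ is nonzero and satisfies (6).

Otherwise, choose $A_0=\{x_1,\dots,x_m\}\subset D$ such that $\pi x_1,\dots,\pi x_m$ is a basis of $X/X_0$ (with $A_0=\emptyset$ if $X_0=X$). The map $(y,t)\mapsto y-\sum_jt_jx_j$ is a linear homeomorphism of $X_0\times\mathbb R^m$ onto $X$. It carries $C\times\{t:t_j\ge0,\ \sum_jt_j\le1\}$ onto $C-P_{A_0}$, which therefore has nonempty interior. Consequently

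$$U=\bigcup\big\{\operatorname{int}(C-P_A)\;:\;A\text{ finite},\ A_0\subset A\subset D\big\}$$

is nonempty and open. It is convex, since the convex sets indexed by $A$ and $A'$ both lie in the one indexed by $A\cup A'$. By (7), $0\notin U$. The separation theorem gives a $p\in X^*$ that is negative on $U$, and in particular $p\ne0$.

Finally, let $c\in C$ and $x\in D$, and put $A=A_0\cup\{x\}$. The convex set $C-P_A$ contains $c-x$. It has nonempty interior, so it lies in the closure of its interior. Hence $c-x\in\overline U$, and (6) follows. □

The closing observation of [8] also holds in this generality. Scale the multiplier so that $\|\psi\|_{Z^*}\le1$. Then (5.3) gives $\langle\psi,z-S(w_0)\rangle\le\|z-\eta\|$ for all $z\in Z$ and $\eta\in Q$, so $\psi$ is a subgradient at $S(w_0)$ of the distance to $Q$.
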